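\documentclass{amsart}

\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nn}{\mathfrak{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\renewcommand{\epsilon}{\varepsilon}

\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\core{\operatorname{core}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Reconstructing density based clusterings]{A short proof of the geometric reconstruction of density based clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}


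\begin{abstract}
Garcia-Pulido and Samardzhiev proved that the $\HDBS^*$ hierarchy of a finite $X\subset\R^n$ can be computed in stages, deleting after each stage the points that lie far from the boundary of their $\DBS^*$ cluster.

We give a short, self-contained proof of their theorem. If the construction missed a connection, then the endpoints of the shortest such connection would keep all their nearest neighbours at every stage, and so it would be found after all.

The argument needs just one inequality for the deleted points. Given this inequality, it applies to every finite metric space and every sequence of scales.
\end{abstract}

\maketitle

\section{Introduction}

Density based clustering looks for the regions of a finite metric space $(X,d)$ in which points have many close neighbours. For $k\in\N$ and a scale $\epsilon>0$, the algorithm $\DBS^*$ \cite{Ester96,Campello13} keeps the points with at least $k$ others within distance $\epsilon$, links any two of them that are at most $\epsilon$ apart, and returns the connected components. $\HDBS^*$ \cite{Campello13} treats all scales at once. It uses a complete weighted graph $G(X)$ whose edges of weight at most $\epsilon$ are exactly these links (see Section~\ref{sec:prelim}).

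Working with the whole of $G(X)$ is expensive. One can accelerate the searches involved \cite{McInnes17}, or pass to a subgraph that still contains a minimum spanning tree \cite{deBerg17,Neto17,Wang21}. Garcia-Pulido and Samardzhiev \cite{GS22} instead delete \emph{points}. They cluster $X$ at a first scale, record a graph for each cluster, keep only the noise and a band along the boundary of each cluster, and repeat at a larger scale. Their main theorem \cite[Theorem~5.10]{GS22} says that the recorded graphs, together with the graph of the points left at the end, have the same connected components as $G(X)$ at every scale. The difficulty is that the weights are recomputed at each stage, and deleting a point can increase the weights of edges between the points that remain.

The only earlier proof that we know of is the original one. It starts from an arbitrary edge of $G(X)$ and moves its endpoints at each stage. For this it introduces a second, thinner band, shows that weights are preserved on that band and the noise, shows that endpoints can be moved there without increasing the weight, and joins the moves into paths by an induction with four cases \cite[Lemma~5.4, Corollary~5.5, Proposition~5.7 and Lemma~5.8]{GS22}.

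In this article we replace these steps by a single choice. Among the edges that join two components of the reconstruction at a given scale, we take one that is shortest for $d$. Its endpoints never have to move. The triangle inequality shows that neither they nor their $k$ nearest neighbours are ever deleted, so the edge keeps its weight and belongs to the reconstruction, which is a contradiction (see Theorem~\ref{thm:main}). The deleted points enter only through one inequality, which we verify for the bands of \cite{GS22} in Proposition~\ref{prop:deep}. This gives their theorem with its original constants (see Corollary~\ref{cor:GS}). In Section~\ref{sec:example} we show that the margin in the inequality cannot be reduced.

The construction belongs to \cite{GS22}, and so do two ingredients that we prove again here. The inequality just mentioned follows from \cite[Proposition~4.2]{GS22}, and our shorter proof of it keeps the idea of following a line segment out of the cluster. Its combination with the bound \eqref{eqn:core_bound} below appears, for noise points, in the proof of \cite[Lemma~5.4]{GS22}. Choosing a shortest edge between components is the classical device for minimum spanning trees \cite{Kruskal56,Prim57}; see \cite{AESW91} for its geometric use, and \cite[Lemma~6]{deBerg17} and \cite[Theorem~1]{Neto17} for related arguments that discard edges of $G(X)$ while keeping the weights fixed. Our contribution is to observe that this choice also protects the weight of the edge, through all stages at once.

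\section{\texorpdfstring{$\DBS^*$}{DBSCAN*} clusters and the \texorpdfstring{$\HDBS^*$}{HDBSCAN*} graph}\label{sec:prelim}

The finite metric space $(X,d)$ and the integer $k\geq 1$ are fixed throughout. For $p\in X$ and $A\subset X$ we put $d(p,A)=\min_{a\in A}d(p,a)$ and
\[
B_r(p)=\{x\in X: d(x,p)\leq r\},\qquad B_r(A)=\{x\in X: d(x,A)\leq r\}.
\]
If $G$ is a weighted graph and $\alpha\in[0,\infty)$, then $G_\alpha$ is obtained by keeping all the vertices and only the edges of weight at most $\alpha$. In a union of weighted graphs, an edge that occurs more than once receives the least of its weights.

\begin{defn}
Let $Y\subset X$. The \emph{core distance} of $p\in Y$ and its set of \emph{nearest neighbours} are
\[
\core_k^Y(p)=\min\{r\geq 0: |B_r(p)\cap Y|>k\},\qquad N^Y(p)=B_{\core_k^Y(p)}(p)\cap Y,
\]
where $\min\emptyset=\infty$. Note that $N^Y(p)$ contains $p$. The \emph{reachability distance} between distinct $p,q\in Y$ is
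\[
\rho^Y(p,q)=\max\{\core_k^Y(p),\core_k^Y(q),d(p,q)\},
\]
and $G(Y)$ denotes the complete graph on $Y$ with weights $\rho^Y$.
\end{defn}

The $\HDBS^*$ hierarchy of $X$ consists of the connected components of $G(X)_\alpha$ as $\alpha$ varies.

\begin{defn}
Let $Y\subset X$ and $\epsilon>0$. We call $p\in Y$ a \emph{core point} if $\core_k^Y(p)\leq\epsilon$. The other points of $Y$ form the \emph{noise} $\NN(Y,\epsilon)$, and they are isolated in $G(Y)_\epsilon$. The vertex sets of the remaining components of $G(Y)_\epsilon$ are the $\DBS^*$ \emph{clusters}, and $\D^*(Y,\epsilon)$ is the set of these clusters.
\end{defn}

We use two immediate consequences of the definitions. First, passing to a subset cannot decrease the core distance of a point, and does not change it if the nearest neighbours are kept. So for distinct $p,q\in Z\subset Y$,
\begin{equation}\label{eqn:monotone}
\rho^Y(p,q)\leq\rho^Z(p,q),\quad\text{with equality if } N^Y(p)\cup N^Y(q)\subset Z.
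\end{equation}
Second, for $C\in\D^*(Y,\epsilon)$ and any $p\in X$,
\begin{equation}\label{eqn:core_bound}
\core_k^X(p)\leq d(p,C)+\epsilon.
\end{equation}
Indeed, if $c\in C$ is nearest to $p$, then the ball of radius $d(p,c)+\epsilon$ about $p$ contains $B_\epsilon(c)$, which has more than $k$ points.

\section{Deep points and covering cubes}\label{sec:cubes}

Throughout this section $Y\subset X$ and $\epsilon>0$ are fixed. We first name the property that will allow a point to be deleted.

\begin{defn}\label{defn:deep}
A point $y$ is \emph{deep in} $(Y,\epsilon)$ if it belongs to a cluster $C\in\D^*(Y,\epsilon)$ and
\begin{equation}\label{eqn:deep}
d(x,y)>d(x,C)+\epsilon\quad\text{for every } x\in Y\setminus C.
\end{equation}
\end{defn}

For the rest of the section, $X\subset\R^n$ carries the Euclidean metric. Put
\[
s=\frac{\epsilon}{2\sqrt n},\qquad \nn=\lceil\sqrt n-1\rceil+\lceil 2\sqrt n\rceil,
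\]
so that $(\nn+1)s\geq 3\epsilon/2$. A \emph{cube} is a set $sv+[0,s]^n$ with $v\in\Z^n$; it has diameter $\epsilon/2$. For a cube $S$ and $m\in\N$, let $S^m$ be the set of points of $\R^n$ within $l_\infty$ distance $ms$ of $S$. Thus $S^1$ is the union of the $3^n$ cubes that meet $S$. The following notions are those of \cite[Definitions~4.1 and~5.3]{GS22}.

\begin{defn}\label{defn:band}
Let $C\in\D^*(Y,\epsilon)$. A cube $S$ that meets $C$ is an \emph{interior cube} of $C$ if $S^1\cap X\subset C$ and every cube contained in $S^1$ meets $C$. Otherwise it is a \emph{boundary cube}. Write $\partial C$ for the union of the boundary cubes, and $(\partial C)^m$ for the union of the sets $S^m$ over all cubes $S$ that meet $\partial C$. The set of retained points is
\[
F(Y,\epsilon)=\NN(Y,\epsilon)\cup\bigcup_{C\in\D^*(Y,\epsilon)}\bigl(C\cap(\partial C)^{\nn}\bigr).
\]
\end{defn}

The next statement is our only use of Euclidean geometry.

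\begin{prop}\label{prop:deep}
Every $y\in Y\setminus F(Y,\epsilon)$ is deep in $(Y,\epsilon)$.
\end{prop}

\begin{proof}
We have $y\in C\setminus(\partial C)^\nn$ for some cluster $C$, so $y$ lies in an interior cube of $C$. Let $x\in Y\setminus C$. The interior cubes are closed and finite in number, so the segment from $y$ to $x$ has a last point $w$ that lies in one of them, say in $S$.

The set $S^1$ contains every point within distance $s$ of $w$, and it does not contain $x$. Hence there is $z\in[w,x]$ with $d(w,z)=s$, and $[w,z]\subset S^1$. Each point of $(w,z]$ therefore lies in a cube that meets $C$, and by the choice of $w$ this is a boundary cube. As $\partial C$ is closed, it contains both $w$ and $z$. It follows that $d(w,y)>\nn s$ and $d(z,C)\leq\epsilon/2$, and so
\[
d(x,y)=d(x,z)+s+d(w,y)>d(x,C)-\frac{\epsilon}{2}+(\nn+1)s\geq d(x,C)+\epsilon.\qedhere
\]
\end{proof}

\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using a shortest missing edge}\label{sec:main}

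We return to an arbitrary finite metric space, and fix positive scales $\epsilon_1,\epsilon_2,\ldots$ and subsets $X=X_1\supset X_2\supset\cdots$. The graphs below are those of \cite[Definitions~5.6 and~5.9]{GS22}, where the scales increase and $X_{j+1}=F(X_j,\epsilon_j)$.

\begin{defn}\label{defn:graphs}
For $i\geq 1$, define two weighted graphs, both with vertex set $X$, by
\[
H(i)=\bigcup_{j=1}^{i}\ \bigcup_{C\in\D^*(X_j,\epsilon_j)}G\bigl(B_{\epsilon_j}(C)\bigr)_{\epsilon_j},
\qquad
\F(i)=H(i)\cup G(X_{i+1}).
\]
\end{defn}

These graphs contain no false edges, and stage $j$ records everything in $G(X_j)$ up to scale $\epsilon_j$.

\begin{obs}\label{obs:edges}
Let $1\leq j\leq i$ and $\alpha\geq 0$.
\begin{enumerate}
\item\label{obs:sound} Every edge of $H(i)_\alpha$ or of $\F(i)_\alpha$ is an edge of $G(X)_\alpha$.
\item\label{obs:stage} Every edge of $G(X_j)$ of weight at most $\min\{\alpha,\epsilon_j\}$ is an edge of $H(i)_\alpha$. In particular, if $\alpha\geq\epsilon_j$, then each $C\in\D^*(X_j,\epsilon_j)$ lies in one component of $H(i)_\alpha$.
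\end{enumerate}
\end{obs}

\begin{proof}
The first assertion follows from the inequality in \eqref{eqn:monotone}. For the second, the endpoints $a,b$ of such an edge lie in one cluster $C\in\D^*(X_j,\epsilon_j)$, and $B=B_{\epsilon_j}(C)$ contains $N^{X_j}(a)\cup N^{X_j}(b)$. By \eqref{eqn:monotone}, $\rho^B(a,b)\leq\rho^{B\cap X_j}(a,b)=\rho^{X_j}(a,b)$.
\end{proof}

We can now prove that deleting deep points loses no connections.

\begin{thm}\label{thm:main}
Let $i\geq 1$ and suppose that, for $1\leq j\leq i$, every point of $X_j\setminus X_{j+1}$ is deep in $(X_j,\epsilon_j)$. Then $G(X)_\alpha$ has the same connected components, as sets of vertices, as
\begin{enumerate}
\item\label{thm:H} $H(i)_\alpha$, for every $0\leq\alpha\leq\epsilon_i$;
\item\label{thm:F} $\F(i)_\alpha$, for every $\alpha\geq 0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $K$ be the graph in \eqref{thm:H} or in \eqref{thm:F}. Call an edge of $G(X)_\alpha$ \emph{missing} if its endpoints lie in different components of $K$. By Observation~\ref{obs:edges}\eqref{obs:sound}, it suffices to show that no edge is missing. Suppose otherwise, choose a missing edge $(p,q)$ with $d(p,q)$ least, and set
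\[
W=N^X(p)\cup N^X(q).
\]
We claim that, for $1\leq j\leq i$,
\begin{equation}\label{eqn:survive}
W\subset X_j\quad\Longrightarrow\quad \alpha>\epsilon_j\ \text{ and }\ W\subset X_{j+1}.
\end{equation}

Assume $W\subset X_j$. Then $\rho^{X_j}(p,q)=\rho^X(p,q)\leq\alpha$ by \eqref{eqn:monotone}. Since $(p,q)$ is not an edge of $H(i)_\alpha$, Observation~\ref{obs:edges}\eqref{obs:stage} forces $\alpha>\epsilon_j$.

Next let $y\in X_j\setminus X_{j+1}$, and let $C\in\D^*(X_j,\epsilon_j)$ be its cluster. We show that
\begin{equation}\label{eqn:far}
d(p,y)>d(p,C)+\epsilon_j.
\end{equation}
If $p\notin C$, this is \eqref{eqn:deep}. If $p\in C$, then by Observation~\ref{obs:edges}\eqref{obs:stage} all of $C$ lies in the component of $p$ in $K$, and so $q\notin C$. Each $c\in C$ has $\core_k^X(c)\leq\epsilon_j<\alpha$, so $d(c,q)<d(p,q)$ would make $(c,q)$ a shorter missing edge. Thus $d(q,p)=d(q,C)$, and \eqref{eqn:deep} with $x=q$ gives
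\[
d(p,y)\geq d(q,y)-d(q,p)=d(q,y)-d(q,C)>\epsilon_j,
\]
which is \eqref{eqn:far} in this case. Comparing \eqref{eqn:far} with \eqref{eqn:core_bound}, we find $y\notin N^X(p)$. By symmetry $y\notin N^X(q)$, and \eqref{eqn:survive} is proved.

As $W\subset X_1$, it follows that $\alpha>\epsilon_i$ and $W\subset X_{i+1}$. In case \eqref{thm:H}, the first conclusion is a contradiction. In case \eqref{thm:F}, the second gives $\rho^{X_{i+1}}(p,q)=\rho^X(p,q)\leq\alpha$, so $(p,q)$ is an edge of $K$, again a contradiction.
\end{proof}

\begin{cor}[{\cite[Theorem~5.10]{GS22}}]\label{cor:GS}
Let $X\subset\R^n$ be finite, let $0=\epsilon_0<\epsilon_1<\cdots$, and put $X_1=X$ and $X_{j+1}=F(X_j,\epsilon_j)$. For all $i\geq 1$, $\epsilon_{i-1}<\nu\leq\epsilon_i$ and $\alpha\geq 0$, two points of $X$ are connected in $H(i)_\nu$ if and only if they are connected in $G(X)_\nu$, and they are connected in $\F(i)_\alpha$ if and only if they are connected in $G(X)_\alpha$.
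\end{cor}

\begin{proof}
Proposition~\ref{prop:deep}, applied to each $(X_j,\epsilon_j)$, gives the hypothesis of Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}
Definitions~\ref{defn:band} and~\ref{defn:graphs} form $S^1\cap X$ and $B_{\epsilon_j}(C)$ in the original dataset. One may prefer to form either of them in the current dataset $X_j$, or to build $(\partial C)^\nn$ from the boundary cubes alone. The proofs cover these variants without change. They use only that $S^1\cap X_j\subset C$ for an interior cube $S$, that $B_{\epsilon_j}(C)$ contains the points of $X_j$ within $\epsilon_j$ of $C$, and that $(\partial C)^\nn$ contains the points within $\nn s$ of $\partial C$.
\end{rmk}

\section{Example: the margin for deep points cannot be reduced}\label{sec:example}

Theorem~\ref{thm:main} fails if the term $\epsilon$ in \eqref{eqn:deep} is replaced by $\lambda\epsilon$ with $0\leq\lambda<1$. To see this, choose $\lambda<t<1$ and take $k=2$, $\epsilon_1=1$ and
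\[
X=\{-1,\,-t,\,0,\,2,\,2+t,\,3\}\subset\R.
\]
The clusters at scale $1$ are $C=\{-1,-t,0\}$ and $X\setminus C$. Since $\rho^X(0,2)=2$, the graph $G(X)_2$ is connected.

Both $y=-1$ and $y=-t$ satisfy $d(x,y)>d(x,C)+\lambda$ for every $x\in X\setminus C$, so the weaker condition would allow $X_2=\{0,2,2+t,3\}$. But then $\core_2^{X_2}(0)=2+t$, and $0$ is isolated in $G(X_2)_2$. No edge of $H(1)$ joins the two clusters either, so $\F(1)_2$ is disconnected.

\subsection{Final remarks}

The missing edge is chosen to minimise $d$, although the hierarchy is defined by $\rho^X$. When $q$ has a large core distance, many points of $C$ can be at the same reachability distance from $q$, and some of them may be deep. Minimising $d$ selects a point of $C$ that is nearest to $q$, and this is the point whose neighbours are protected by \eqref{eqn:deep}.

Theorem~\ref{thm:main} makes no reference to cubes or to the order of the scales. Any other rule for deleting points, in any metric, is therefore justified as soon as it is shown to satisfy \eqref{eqn:deep}.

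\begin{thebibliography}{10}

\bibitem{AESW91}
P.~K. Agarwal, H.~Edelsbrunner, O.~Schwarzkopf, and E.~Welzl.
\newblock Euclidean minimum spanning trees and bichromatic closest pairs.
\newblock {\em Discrete Comput. Geom.}, 6:407--422, 1991.

\bibitem{Campello13}
R.~J. G.~B. Campello, D.~Moulavi, and J.~Sander.
\newblock Density-based clustering based on hierarchical density estimates.
\newblock In {\em Advances in Knowledge Discovery and Data Mining (PAKDD 2013)}, pages 160--172. Springer, 2013.

\bibitem{Neto17}
A.~Cavalcante Araujo~Neto, J.~Sander, R.~J. G.~B. Campello, and M.~A. Nascimento.
\newblock Efficient computation of multiple density-based clustering hierarchies.
\newblock arXiv:1709.04545, 2017.

\bibitem{deBerg17}
M.~de~Berg, A.~Gunawan, and M.~Roeloffzen.
\newblock Faster DBSCAN and HDBSCAN in low-dimensional Euclidean spaces.
\newblock arXiv:1702.08607, 2017.

\bibitem{Ester96}
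M.~Ester, H.-P. Kriegel, J.~Sander, and X.~Xu.
\newblock A density-based algorithm for discovering clusters in large spatial databases with noise.
\newblock In {\em Proceedings of the Second International Conference on Knowledge Discovery and Data Mining}, pages 226--231, 1996.

\bibitem{GS22}
A.~L. Garcia-Pulido and K.~P. Samardzhiev.
\newblock Geometric reconstructions of density based clusterings.
\newblock arXiv:2203.08020, 2022.

\bibitem{Kruskal56}
J.~B. Kruskal.
\newblock On the shortest spanning subtree of a graph and the traveling salesman problem.
\newblock {\em Proc. Amer. Math. Soc.}, 7:48--50, 1956.

\bibitem{McInnes17}
L.~McInnes and J.~Healy.
\newblock Accelerated hierarchical density clustering.
\newblock arXiv:1705.07321, 2017.

\bibitem{Prim57}
R.~C. Prim.
\newblock Shortest connection networks and some generalizations.
\newblock {\em Bell System Tech. J.}, 36:1389--1401, 1957.

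\bibitem{Wang21}
Y.~Wang, S.~Yu, Y.~Gu, and J.~Shun.
\newblock Fast parallel algorithms for Euclidean minimum spanning tree and hierarchical spatial clustering.
\newblock arXiv:2104.01126, 2021.

\end{thebibliography}

\end{document}
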